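\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Sh}{\mathcal{S}_h}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ddt}{\tfrac{d}{dt}}

\title{Sharp Action Bounds for Parametric Density Paths,\\ With and Without Path Regularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove sharp error bounds for Parametric Density Path Optimization (PDPO), which computes least-action paths of densities by moving the weights of a pushforward map along a cubic Hermite spline of mesh size $h$. The known bound on the action error, $O(h^{\min(l,4)-1})$, assumes that the weights follow a $C^l$ path. Optimal weights, however, need not follow even a continuous path. We remove this assumption. For smooth parametric maps, splines match or undercut the action of all paths in a bounded parameter set up to a uniform error $O(h^{3/4-\eps})$, for every $\eps>0$. No rank condition and no minimizer are needed, and the exponent is the same in all dimensions. A polynomial example shows that $3/4$ is optimal. The result covers Neural ODEs with smooth activations and actions that contain entropy and Fisher information. Under the original hypotheses, we also raise the order to the optimal $\min(l,4)$ for $l\ge2$. For $l=1$, where the known bound does not tend to zero, we obtain the optimal one-sided order $2$.
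\end{abstract}

\section{Introduction}

Optimal transport connects two probability densities by the path of least kinetic energy \cite{BB}. Obstacles, interactions and diffusion can be modeled by adding a potential $F$. This leads to the action-minimizing problem
\begin{align*}
&\inf_{\rho,v}\int_0^1\Big(\int_{\R^d}|v|^2\rho\,dx+F(\rho(t))\Big)dt\\
&\text{subject to}\quad\partial_t\rho+\nabla\cdot(\rho v)=0,\quad\rho(0)=\rho_0,\quad\rho(1)=\rho_1 .
\end{align*}
Several solvers for high dimensions use splines in time \cite{GSBM,NLOT}. In PDPO, Gutierrez Hernandez, Chen and Zhou \cite{PDPO} write $\rho(t)=(T_{\theta(t)})_\#\lambda$ and take the weights $\theta(t)$ to be a cubic Hermite spline. Their main estimate \cite[Theorem 2 and Appendix C]{PDPO} says that interpolating a $C^l$ parameter path changes its action by $O(h^{\kappa-1})$, where $\kappa=\min(l,4)$. It is the closest result to ours, and we know of no later improvement.

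That estimate controls the optimal value when there is a regular optimal parameter path. The kinetic energy does not provide one, because it vanishes on any motion of the weights that leaves $T_\theta$ unchanged. For instance, the input weights of a neuron can move at no cost while its output weights are zero. A minimizing sequence may make such a move arbitrarily fast, and a spline cannot follow it.

General discretization theory does not address this difficulty. Convergence results for Galerkin variational integrators \cite{HL,OV} and minimum action methods \cite{WYZ,Jin} discretize the state itself, with no degenerate parametrization in between. Liu and Zhou \cite{LZ} prove consistency of a discrete action for normalizing flows. Convergence for irregular solutions of dynamic optimal transport is known for discretizations on spatial grids \cite{Lav,IL}. On the geometric side, Kurdyka and Orro \cite{KO} approximate the inner distance of a subanalytic set by chains of almost straight pieces. A sharp spline rate requires in addition quantitative control of such pieces, and of the way they are joined in parameter space.

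\textbf{Contributions.} (1) We prove the rate $h^{3/4-\eps}$ with no regularity assumption on the parameter path, and show that the exponent $3/4$ is optimal. (2) Under the hypotheses of \cite{PDPO} we determine the optimal order for every $l\ge1$. Local Lipschitz conditions suffice, a relaxation left open there. (3) We verify our hypotheses for Neural ODEs with Gaussian reference density, including the entropy and Fisher information terms. Table~\ref{tab} compares the orders.

\begin{table}[h]
\centering
\caption{Order of the action error. Our first two rows bound the excess action of a suitably chosen spline. The last two bound the absolute error of the interpolant.}
\label{tab}
\begin{tabular}{llll}
\toprule
Parameter path & \cite{PDPO} & This paper & \\
\midrule
no derivative bounds & none & $h^{3/4-\eps}$ & Theorem \ref{thm:main}\\
$C^1$ & $1$ & $h^2$ & Theorem \ref{thm:reg}(iii)\\
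$C^2,\ C^3,\ C^4$ & $h,\ h^2,\ h^3$ & $h^2,\ h^3,\ h^4$ & Theorem \ref{thm:reg}(i)\\
$C^2,\ C^3,\ C^4$ and stationary & $h,\ h^2,\ h^3$ & $h^2,\ h^4,\ h^6$ & Theorem \ref{thm:reg}(ii)\\
\bottomrule
\end{tabular}
\end{table}

\section{Background}

\subsection{The action in parameter space}

Fix a reference density $\lambda$ on $\R^d$, and let $\Hs=L^2(\lambda;\R^d)$ with norm $\|\cdot\|$.

\begin{definition}
Given maps $T_\theta\in\Hs$, $\theta\in\R^D$, put $\T(\theta)=T_\theta$ and $f(\theta)=F((T_\theta)_\#\lambda)$. A \textbf{parameter path} is a Lipschitz map $\theta:[0,1]\to\R^D$. Its \textbf{action}, as in \cite{PDPO}, is
\[
\A[\theta]=\int_0^1\Big(\big\|\ddt\T(\theta(t))\big\|^2+f(\theta(t))\Big)dt .
\]
\end{definition}

We use two sets of assumptions.
\begin{itemize}
\item[(A1)] $\T:\R^D\to\Hs$ has a locally Lipschitz derivative, and $f$ is locally Lipschitz.
\item[(A2)] $\T$ is $C^\infty$, and for every $p\in(0,1)$ and every bounded set there is $C$ such that, on that set,
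\begin{equation}\label{holder}
|f(a)-f(b)|\le C\|\T(a)-\T(b)\|^p .
\end{equation}
\end{itemize}
In \cite{PDPO}, $\partial_\theta T$ is bounded and Lipschitz in $\theta$, uniformly in the sample, and $F$ is Lipschitz for the Wasserstein distance $W_2$. Since $W_2((T_a)_\#\lambda,(T_b)_\#\lambda)\le\|T_a-T_b\|$, those hypotheses imply (A1), and \eqref{holder} with $p=1$.

\subsection{Cubic Hermite splines}

\begin{definition}
Let $h=1/(K+1)$ and $t_i=ih$ for $0\le i\le K+1$. The \textbf{spline space} $\Sh$ consists of the $C^1$ paths that are cubic on each cell $[t_i,t_{i+1}]$. The \textbf{Hermite interpolant} $\Pi_h\theta\in\Sh$ has the same values and slopes as $\theta$ at all $t_i$.
\end{definition}

For $\theta\in C^\kappa$ with $1\le\kappa\le4$, Taylor's formula gives the standard bound on each cell \cite{dB}:
\begin{equation}\label{hermite}
\sup|\Pi_h\theta-\theta|+h\sup\big|\ddt(\Pi_h\theta-\theta)\big|\le Ch^\kappa\sup|\theta^{(\kappa)}| .
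\end{equation}

\section{Action Error Bounds via Splines in Parameter Space}

\subsection{Arbitrary parameter paths}

Our main result is uniform over all paths in a cube. It is proved in Appendices~\ref{app:charts} and~\ref{app:main}.

\begin{theorem}\label{thm:main}
Assume \textup{(A2)}, and let $R,\eps>0$. There is $C=C(\T,f,R,\eps)$ with the following property. For every $K\ge0$ and every parameter path $\theta$ in $[-R,R]^D$, there is a spline $\tilde\theta\in\Sh$ in $[-R-1,R+1]^D$, with the same endpoints as $\theta$, such that
\[
\A[\tilde\theta]\le\A[\theta]+Ch^{3/4-\eps}.
\]
\end{theorem}

The constant does not depend on $\theta$, so the theorem applies along minimizing sequences. Fix any nonempty set of admissible endpoint pairs, such as the pairs that represent $(\rho_0,\rho_1)$. Let $m$ and $m_h$ be the infima of $\A$ over parameter paths and over $\Sh$, with admissible endpoints.

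\begin{corollary}\label{cor}
Assume \textup{(A2)}. If $m$ has a uniformly bounded minimizing sequence, then for every $\eps>0$
\[
0\le m_h-m\le C_\eps h^{3/4-\eps}.
\]
\end{corollary}

The exponent has a simple origin. Spending time $\eta$ on a move that leaves $T_\theta$ unchanged costs about $\eta$. A cubic spline follows such a move with velocity error $h^3/\eta^4$, which costs $h^6/\eta^7$. The two costs balance at $\eta=h^{3/4}$. The difficulty is to show that all the moves of a nearly optimal path, at all scales, cost hardly more than a single one.

The proof has three steps. \textbf{Step 1:} cover the cube by few charts in which the first derivative of $\T$ controls the second. This uses the Yomdin--Gromov lemma \cite{Y87,Gro,BN}, together with Yomdin's ideas of passing to Taylor polynomials and of estimating near-critical values \cite{Y83}. \textbf{Step 2:} show that on all but few time intervals, a nearly optimal path is almost straight in $\Hs$ and its changes of chart can be moved in time. \textbf{Step 3:} spread these changes evenly over each interval, and interpolate the resulting smooth path.

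\subsection{Regular parameter paths}

For regular paths, higher orders hold under (A1). The proof is in Appendix~\ref{app:reg}.

\begin{theorem}\label{thm:reg}
Assume \textup{(A1)}. Let $\theta\in C^l$ and $\kappa=\min(l,4)$.
\begin{itemize}
\item[(i)] If $l\ge2$, then $|\A[\Pi_h\theta]-\A[\theta]|\le Ch^{\kappa}$.
\item[(ii)] If $l\ge2$, $f\in C^{1,1}_{\rm loc}$, and $\theta$ is stationary for $\A$ with fixed endpoints, then $|\A[\Pi_h\theta]-\A[\theta]|\le Ch^{2\kappa-2}$.
\item[(iii)] Let $l=1$ and $f=f_1+f_2$, where $f_1$ satisfies \eqref{holder} with $p=1$ on bounded sets and $f_2\in C^{1,1}_{\rm loc}$. Then an explicit spline $\tilde\theta\in\Sh$ with the same endpoints satisfies $\sup|\tilde\theta-\theta|\le Ch$ and $\A[\tilde\theta]\le\A[\theta]+Ch^2$.
\end{itemize}
The constants depend only on $\|\theta\|_{C^\kappa}$ and on the assumed local bounds for $\T$ and $f$.
\end{theorem}

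Parts (i) and (iii) apply under the hypotheses of \cite{PDPO}. Part (ii) is the classical doubling of the order at a stationary point, as in \cite{OV}. We include it to complete the picture.

\subsection{Neural ODE pushforwards}

For a Neural ODE \cite{NODE}, $T_\theta$ is the time-one flow map of a vector field $v_\theta(\tau,x)$. Global bounds on $\partial_\theta T$ fail already for $v_\theta(x)=\theta x$, and the entropy is not $W_2$-continuous. Our assumptions allow for both, as we prove in Appendix~\ref{app:node}.

\begin{proposition}\label{prop:node}
Let $\lambda$ be the standard Gaussian. Let $v_\theta$ be a multilayer perceptron whose activation is $C^\infty$ with bounded derivatives of every positive order, such as tanh, softplus, SiLU or GELU. Let
\[
F(\rho)=\int V\rho+\iint W(x-y)\rho(x)\rho(y)+c_1\int\rho\log\rho+c_2\int|\nabla\log\rho|^2\rho ,
\]
where $V$ and $W$ are locally Lipschitz with gradients of polynomial growth. Then \textup{(A1)}, \textup{(A2)} and the assumption on $f$ in Theorem~\ref{thm:reg}\textup{(iii)} hold.
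\end{proposition}

\section{Examples}

Translations of a Gaussian already show that the exponents are optimal. The proofs are in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
Let $\lambda$ be the standard Gaussian and $T_\theta(z)=z+\Phi(\theta)$.
\begin{itemize}
\item[(a)] Let $D=d=6$, $F=0$, $\theta=(p,q,b_1,\dots,b_4)$ and
\[
\Phi(\theta)=\big(p^2-q^2,\ p(b_1-1),\ qb_1,\ b_2-b_1^2,\ b_3-b_1^3,\ b_4-b_1^4\big).
\]
Admit all endpoints that represent $\rho_0=\mathcal N(-e_1,I)$ and $\rho_1=\mathcal N(e_1,I)$. Then Corollary~\ref{cor} applies, and there is $c>0$ such that $m_h-m\ge ch^{3/4}$ for all small $h$.
\item[(b)] Let $D=d=2$, $\Phi=\mathrm{id}$ and $l\in\{2,3,4\}$. For each small $h$ there are $F$ and $\theta$ such that every $\tilde\theta\in\Sh$ with the same endpoints as $\theta$ has $\A[\tilde\theta]\ge\A[\theta]+h^l$. The $W_2$-Lipschitz constant of $F$ and $\|\theta\|_{C^l}$ are bounded independently of $h$.
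\item[(c)] The orders $4$ and $6$ in Theorem~\ref{thm:reg}\textup{(i)} and \textup{(ii)} are attained by fixed analytic data.
\end{itemize}
\end{theorem}

By (a), the optimal value can converge more slowly than $h$, even for a polynomial map and no potential. By (b), no choice of control points improves the uniform bounds in Theorem~\ref{thm:reg}(i) for $l\le4$, or in (iii).

\section{Limitations}

Theorem~\ref{thm:main} concerns the best spline, and says nothing on whether gradient descent finds it. Its constant depends on $D$ and may be very large. It requires a smooth parametric map, so ReLU networks are excluded. Proposition~\ref{prop:node} does not cover singular interaction kernels. The slopes in $\Sh$ are free variables; fixing them by finite differences gives a smaller space, which we do not analyze. We do not know whether the loss $h^{-\eps}$ can be removed.

\section{Conclusions}

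For smooth parametric maps and bounded weights, cubic Hermite splines approximate the least action with worst-case exponent exactly $3/4$, however degenerate the parametrization is. Faster rates need more information, such as a regular optimal path. For $C^l$ paths and Lipschitz potentials, the optimal order of the excess action is $\max(2,\min(l,4))$.

\appendix

\section{Charts for a degenerate parametric map}\label{app:charts}

Let $\T$ be $C^\infty$ and $\Theta=[-R,R]^D$. We write $g',g''$ for Fr\'echet derivatives, and $s_1\ge\dots\ge s_D$ for the singular values of a linear map on $\R^D$.

The \emph{complexity} of a semialgebraic set or map is a bound on the ambient dimension and on the number and degrees of the defining polynomials. Quantifier elimination, semialgebraic choice and $C^r$ stratification preserve bounded complexity; see \cite{vdD}. A polynomial of bounded degree with coefficients in $\Hs$ takes values in a subspace of bounded dimension, which we identify with a Euclidean space.

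\medskip\noindent\textbf{Cellular Yomdin--Gromov lemma} \cite{BN}. \emph{A semialgebraic set $X\subset[-B,B]^N$ is the union of the images of finitely many semialgebraic $C^5$ maps $\phi$ of the following form. The domain is a product of $N$ factors, each $(0,1)$ or $\{0\}$. The component $\phi_i$ depends only on the first $i$ variables and is strictly increasing in the $i$th. The number, complexities and $C^5$ norms of the maps are bounded in terms of $B$ and the complexity of $X$.}

\medskip
As remarked in \cite{BN}, the uniformity follows by placing the parameters of a family as the first variables. We call a variable \emph{free} if it ranges over $(0,1)$. Each $\phi$ extends to a semialgebraic $C^4$ map on the closure of its domain.

\begin{lemma}\label{lem:graded}
Let $G:[0,1]^D\to\R^N$ be $C^2$ and let $Z\subset[0,1]^D$ be compact, both semialgebraic. Suppose that $s_i(G')\le w_i$ on $Z$, where $w_1\ge\dots\ge w_D>0$. Then $Z$ is covered by the images of at most $C$ semialgebraic maps $\phi:[0,1]^D\to Z$, of complexity and $C^4$ norm at most $C$, such that
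\[
\|\partial_i(G\circ\phi)\|_{C^1}\le Cw_i\qquad(1\le i\le D).
\]
Here $C$ depends only on the complexities of $G$ and $Z$.
\end{lemma}

\begin{proof}
We first construct compact semialgebraic sets $Z=Z_D\supset\dots\supset Z_0$ with $\dim Z_i\le i$, and semialgebraic maps $\pi_i:Z_i\to Z_{i-1}$ with $\|G\circ\pi_i-G\|\le\sqrt D\,w_i$.

Stratify $Z_i$ into $C^1$ manifolds. By the min-max principle and semialgebraic choice, each $i$-dimensional stratum carries a semialgebraic tangent field $\xi$ with $|\xi|_\infty=1$ and $\|G'\xi\|\le\sqrt D\,w_i$. After refining the stratification and changing signs, on each such stratum $\xi$ is continuous and has one fixed coordinate equal to $1$. Let $Z_{i-1}$ be the union of the strata of dimension less than $i$. It is compact by the frontier condition.

A maximal integral curve of $\xi$ is Lipschitz. It lasts for time at most $1$, because one coordinate grows at unit speed. It therefore converges to a point of the frontier of its stratum, which lies in $Z_{i-1}$. Along it, $G$ changes by at most $\sqrt D\,w_i$. So every point of $Z_i$ has an admissible image, and semialgebraic choice gives $\pi_i$.

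Put $q_D=\mathrm{id}$, $q_{i-1}=\pi_i\circ q_i$ and $b_i=(G\circ q_i-G\circ q_{i-1})/w_i$. Apply the cellular lemma to the bounded set
\[
\{(q_0(u),b_1(u),\dots,b_D(u),u):u\in Z\}.
\]
The blocks $q_0,b_1,\dots,b_i$ are functions of $q_i(u)\in Z_i$, so they range over a set of dimension at most $i$. Every initial group of components of a cellular map is injective in the corresponding variables. Hence these blocks depend on at most the first $i$ free variables. Likewise there are at most $D$ free variables in all.

Append dummy variables to have exactly $D$, extend to the closed cube, and let $\phi$ be the last block. Then $G\circ\phi=\text{const}+\sum_jw_j\hat b_j$, where $\hat b_j$ is bounded in $C^4$ and depends only on the first $j$ variables. Only the terms with $j\ge i$ contribute to $\partial_i(G\circ\phi)$, and for them $w_j\le w_i$.
\end{proof}

\begin{definition}
For weights $\sigma_1,\dots,\sigma_D>0$, put $|\xi|_\sigma=\sum\sigma_j|\xi_j|$ and $Q(\xi)=\sum\sigma_j\xi_j^2$. Let $0<\delta,\zeta\le1/2$. A \textbf{$(\delta,\zeta)$-chart} is a $C^4$ map $\psi:[0,1]^D\to\Theta$, together with weights, such that $g=\T\circ\psi$ satisfies, for all $u,\xi,i,j$,
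\begin{equation}\label{chart}
\|\partial_i\partial_jg(u)\|\le\min(\sigma_i,\sigma_j)/D,\qquad
|\xi|_\sigma\le\delta\|g'(u)\xi\|+\zeta|\xi|_\infty .
\end{equation}
\end{definition}

Charts need not be injective. The first inequality in \eqref{chart} and Cauchy--Schwarz give
\begin{equation}\label{second}
\|g''(u)[\xi,\bar\xi]\|\le\min\Big\{|\xi|_\sigma|\bar\xi|_\infty,\ \sqrt{Q(\xi)Q(\bar\xi)}\Big\}.
\end{equation}
If $u_0,u_1\in[0,1]^D$, $\xi=u_1-u_0$, and $u$ lies on the segment between them, then
\begin{equation}\label{secant}
\|g(u_1)-g(u_0)-g'(u)\xi\|\le Q(\xi)\le|\xi|_\sigma\le2\delta\|g(u_1)-g(u_0)\|+2\zeta .
\end{equation}
The first two inequalities follow from \eqref{second} and $|\xi|_\infty\le1$. For the last, insert them into \eqref{chart} and absorb $\delta|\xi|_\sigma$.

\begin{proposition}\label{prop:atlas}
For every $\nu>0$ there is $C=C(\T,R,\nu)$ such that, for all $0<\delta,\zeta\le1/2$, the cube $\Theta$ is covered by the images of at most $C\zeta^{-\nu}\delta^{-D}$ $(\delta,\zeta)$-charts. Each chart $\psi$ is semialgebraic, with complexity and $C^4$ norm at most $C$. Each has a polynomial $P$ of degree at most $C$ with $\|g-P\circ\psi\|_{C^2}\le C\zeta$.
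\end{proposition}

\begin{proof}
Fix an integer $n\ge(D+D^2)/\nu$, and put $\mu=\zeta^{1/n}$. Divide $\Theta$ into $O(\mu^{-D})$ cubes of side at most $\mu$, and fix one of them. On it, the Taylor polynomial $P$ of degree $n+1$ satisfies $\|\T-P\|_{C^2}\le C\zeta$.

We build a tree of maps $\psi$ from $[0,1]^D$ into this cube, of bounded complexity and $C^4$ norm. Each has weights $w_1\ge\dots\ge w_D$ in $\{1,\mu,\dots,\mu^n\}$ such that $G=P\circ\psi$ satisfies $\|\partial_iG\|_{C^1}\le Cw_i$. The root is the affine map onto the cube, with all weights $1$.

Given $\psi$ and an index $j$ with $w_j>\zeta$, let $X_j=\{u:s_j(G'(u))\le\mu w_j\}$. Put $\hat w_i=w_i$ for $i<j$, and $\hat w_i=\min(w_i,\mu w_j)$ for $i\ge j$. The bounds on the columns of $G'$ give $s_i(G')\le Cw_i$, so $s_i(G')\le C\hat w_i$ on $X_j$. Lemma~\ref{lem:graded} covers $X_j$ by maps $\phi$. We take the maps $\psi\circ\phi$, with weights $\hat w$, as children of $\psi$.

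In each generation the product of the weights is multiplied by at most $\mu$. So the depth is at most $nD$, and the size of the tree and all constants are bounded independently of $\zeta$. Call $u_0$ \emph{good} for $\psi$ if it lies in none of the sets $X_j$. Descending the tree shows that every point of the small cube is the image of a good point.

At a good point, the map $L\xi=(G'(u_0)\xi,\zeta\xi)$ has $s_j(L)\ge\mu w_j$ for every $j$. Thus $L\operatorname{diag}(w)^{-1}$ has norm at most $C$, and the product of its singular values is at least $\mu^D$. Its least singular value is therefore at least $\mu^D/C$. Since $\|g-G\|_{C^2}\le C\zeta$ and $\zeta\le w_D$, we obtain
\[
|\xi|_w\le C\mu^{-D}\big(\|g'(u_0)\xi\|+\zeta|\xi|_\infty\big),\qquad\|\partial_i\partial_jg\|\le C\min(w_i,w_j).
\]
The second bound gives $\|(g'(u)-g'(u_0))\xi\|\le C|u-u_0|_\infty|\xi|_w$. So the first bound holds, with twice the constant, at every $u$ within a small constant times $\mu^D$ of $u_0$.

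Divide $[0,1]^D$ into cubes of side $a$, comparable to a small constant times $\delta\mu^D$. Keep those that contain a good point, and rescale each to $[0,1]^D$. This multiplies first derivatives by $a$ and second derivatives by $a^2$. Hence \eqref{chart} holds with $\sigma_j=CDa^2w_j$. The total number of charts is $O(\mu^{-D-D^2}\delta^{-D})$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\subsection{Setup}

In this appendix, $c$ denotes constants that depend only on $D$. Take $\eps<1/2$ small in terms of $D$, and put
\[
\eta=h^{3/4},\qquad\zeta=\eta^4,\qquad\Lambda=\eta^{-\eps^2},\qquad k=\lceil\eta^{-\eps}\rceil .
\]
It suffices to prove the theorem with error $\eta^{1-c\eps}$. We may assume that $h$ is small in terms of $\T,f,R,\eps$, since for the other $h$ the straight segment will do. In particular, $\Lambda$ exceeds each constant below that depends only on these data. We write $X\lesssim Y$ for $X\le\Lambda^cY$.

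Use \eqref{holder} with $8(1-p)<\eps^2$, and distinguish whether $\|\T(a)-\T(b)\|$ exceeds $\zeta^2$. This gives
\begin{equation}\label{flip}
|f(a)-f(b)|\le\Lambda\|\T(a)-\T(b)\|+\zeta\qquad\text{on }[-R-1,R+1]^D .
\end{equation}
Proposition~\ref{prop:atlas} with $\nu=\eps^2/4$ gives two covers of $\Theta$. There are $M\lesssim1$ \emph{coarse} charts, with $\delta=\Lambda^{-2}$, and $\lesssim k^{3D}$ \emph{fine} charts, with $\delta=k^{-3}$.

Without increasing the action, we may replace $\theta$ by a path whose action is within $\zeta$ of the infimum over paths in $\Theta$ with the same endpoints. Write $x=\T\circ\theta$. We may also assume that
\begin{equation}\label{speed}
\|\dot x\|\le S\quad\text{a.e.},\qquad S=S(\T,f,R)\ge1 .
\end{equation}
To see this, let $|f|\le B_0$ on $\Theta$. Comparison with the segment bounds the kinetic energy $E$ of $\theta$ by a constant $E_0$. Put $S_0^2=E_0+2B_0+1$, and introduce a new time with density $\max(1,\|\dot x\|/S_0)$. The new duration is $1+\tau$ with $\tau\le1$, and the new kinetic energy is at most $E-S_0^2\tau$. Rescale time to $[0,1]$. The kinetic energy becomes at most $E+\tau E_0-\tau S_0^2$, and the potential term exceeds the original one by at most $2B_0\tau$. So the action has not increased, and \eqref{speed} holds with $S=2S_0$.

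Unless stated otherwise, intervals are closed subintervals of $[0,1]$ of positive length. For $v\in\Hs$, put
\[
e_v(J)=\Big(\frac1{|J|}\int_J\|\dot x-v\|^2dt\Big)^{1/2}.
\]
If a Lipschitz curve $y$ agrees with $x$ at the ends of $J$, then
\begin{equation}\label{frame}
\int_J\big(\|\dot y\|^2-\|\dot x\|^2\big)=\int_J\big(\|\dot y-v\|^2-\|\dot x-v\|^2\big).
\end{equation}

\begin{lemma}\label{lem:compare}
Let $|J|\ge\eta/S$, and let $\gamma:J\to\Theta$ be Lipschitz and agree with $\theta$ at the ends of $J$. If $\|\ddt\T(\gamma)-v\|\le b$ a.e., then $e_v(J)\le b+2\Lambda|J|$.
\end{lemma}

\begin{proof}
Let $e=e_v(J)$. Then $\|x-\T(\gamma)\|\le|J|(e+b)$ on $J$. Near-minimality, \eqref{flip} and \eqref{frame} give
\[
|J|(e^2-b^2)\le\Lambda|J|^2(e+b)+2\zeta .
\]
If $e>b+2\Lambda|J|$, this yields $\Lambda^2|J|^3\le\zeta=\eta^4$, which is false for small $h$.
\end{proof}

\subsection{Moving the changes of chart in time}

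\begin{definition}
A \textbf{junction} at time $\tau$ consists of two coarse charts $\psi^\pm$, possibly equal, and two points $u^\pm$ with $\psi^\pm(u^\pm)=\theta(\tau)$. Let $J\ni\tau$, $v\in\Hs$ and $a\ge0$. A \textbf{$(v,a)$-guide} on $J$ for the junction is a pair of $C^4$ curves $u^\pm:J\to[0,1]^D$ that pass through the two points at time $\tau$ and satisfy, on $J$,
\[
\psi^-(u^-)=\psi^+(u^+),\qquad\big\|\ddt\T(\psi^\pm(u^\pm))-v\big\|\le a,\qquad|(u^\pm)^{(j)}|_\infty\le(\Lambda/|J|)^j\quad(1\le j\le4).
\]
We call $J$ \textbf{$(v,a)$-guided} if every junction at a time in $J$ has such a guide.
\end{definition}

Subintervals of a $(v,a)$-guided interval are $(v,a)$-guided. Constant curves show that every interval is $(0,0)$-guided.

\begin{lemma}\label{lem:guides}
Suppose $\|x-\bar x\|\le\omega$ on an interval $I$, where $\bar x$ is affine with slope $v$ and $\omega\ge\eta^3$. There is a set $Z\subset I$, containing the ends of $I$, with $\#Z\lesssim1$, such that every $J\subset I$ with $\dist(J,Z)\ge|J|$ is $(v,\Lambda\omega/|J|)$-guided.
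\end{lemma}

\begin{proof}
Fix coarse charts $\psi^\pm$, and let $P$ be the polynomial of $\psi^-$. The set
\[
\big\{(t,u^-,u^+,z):\ t\in I,\ \ \psi^-(u^-)=\psi^+(u^+),\ \ \omega z=P(\psi^-(u^-))-\bar x(t),\ \ \|z\|\le2\big\}
\]
is bounded and semialgebraic of bounded complexity. Since $C\zeta\le\omega$, every junction of these charts at a time in $I$ gives a point of it. Cover it by cellular maps $\phi$.

If $\phi_1$ is constant, put its value in $Z$. Otherwise $\phi_1$ has a semialgebraic inverse $p$, defined on an open interval, with values in $(0,1)$. Put the ends of that interval in $Z$. Add boundedly many points, so that between them $p$ is $C^5$ and none of $p^{(1)},\dots,p^{(5)}$ changes sign. Doing this for all pairs of charts, and adding the ends of $I$, gives $\#Z\le CM^2\lesssim1$.

Let $t\notin Z$ be in the domain of $p$, let $r=\dist(t,Z)$, and let $1\le j\le4$. On $(t-r,t+r)$ the function $p^{(j)}$ is monotone and does not change sign. Integrating on the side of $t$ where its modulus is larger gives
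\[
\tfrac r2\,|p^{(j)}(t)|\le2\sup_{|s-t|\le r/2}|p^{(j-1)}(s)| .
\]
By induction, $|p^{(j)}(t)|\le Cr^{-j}$.

A junction at a time $\tau\in J$ has the form $\phi(p(\tau),q)$, where $q$ collects the remaining variables. The curve $t\mapsto\phi(p(t),q)$ is defined on all of $J$, and its $j$th derivative is at most $C|J|^{-j}$. Its last block shows that $\|\ddt P(\psi^-(u^-))-v\|\le C\omega/|J|$. Replacing $P$ by $\T$ adds at most $C\zeta/|J|$. So the two middle blocks form the required guide.
\end{proof}

\textbf{Chains.} Every interval $J=[s,t]$ carries times $s=\tau_0<\dots<\tau_n=t$, with $n\le M$, and coarse charts $\psi_1,\dots,\psi_n$ such that the image of $\psi_i$ contains $\theta(\tau_{i-1})$ and $\theta(\tau_i)$. This is the usual last-exit construction; compare \cite{KO}. Let $\tau_i$ be the last time in $J$ at which $\theta$ shares a chart image with $\theta(\tau_{i-1})$. Then $\tau_i>\tau_{i-1}$, because the images are finitely many closed sets covering $\Theta$. The image of $\psi_i$ is not visited in $J$ after $\tau_i$, so no chart is repeated.

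\textbf{Blending.} Take a chain on $J$. At each $\tau_i$ choose a junction, with $\psi^-=\psi_i$ if $i>0$ and $\psi^+=\psi_{i+1}$ if $i<n$. Suppose that it has a $(v,a)$-guide $u_i^\pm$ on $J$. Split $J$ into any $n$ consecutive intervals $J_1,\dots,J_n$, and let $\chi_i$ be a smooth nondecreasing function going from $0$ to $1$ on $J_i$. Define
\begin{equation}\label{blend}
\gamma=\psi_i\big((1-\chi_i)u^+_{i-1}+\chi_iu_i^-\big)\quad\text{on }J_i .
\end{equation}
This is a Lipschitz curve in $\Theta$, and it agrees with $\theta$ at the ends of $J$.

\begin{lemma}\label{lem:blend}
Put $\Delta_i=\|x(\tau_i)-x(\tau_{i-1})-(\tau_i-\tau_{i-1})v\|+2a|J|+\eta^3$. On $J_i$,
\[
\big\|\ddt\T(\gamma)-v\big\|\le a+\frac{4\Delta_i}{\Lambda|J|}+\Big(1+\frac4\Lambda\Big)\Delta_i\dot\chi_i .
\]
\end{lemma}

\begin{proof}
Write $g=\T\circ\psi_i$, $\chi=\chi_i$, $u_0=u^+_{i-1}$, $u_1=u^-_i$ and $u=(1-\chi)u_0+\chi u_1$. The velocity bound for guides gives $\|g(u_1)-g(u_0)\|\le\Delta_i$ on $J$. By \eqref{secant} and $\Lambda^2\zeta\le\eta^3$, we get $|u_1-u_0|_\sigma\le4\Delta_i/\Lambda^2$. Now
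\[
\ddt g(u)=(1-\chi)g'(u)\dot u_0+\chi g'(u)\dot u_1+\dot\chi\,g'(u)(u_1-u_0).
\]
By \eqref{second}, $\|g'(u)\dot u_j-v\|\le a+|u_1-u_0|_\sigma\Lambda/|J|$ for $j=0,1$. By \eqref{secant}, $\|g'(u)(u_1-u_0)\|\le\Delta_i+|u_1-u_0|_\sigma$.
\end{proof}

On a guided interval, energy cannot concentrate in the frame that moves with velocity $v$. The proof is a self-improvement argument of Gurov--Reshetnyak type \cite{GR}.

\begin{lemma}\label{lem:noconc}
If $J$ is $(v,a)$-guided, $J'\subset J$ and $|J'|\ge\eta/S$, then $e_v(J')\lesssim e_v(J)+a+|J|$.
\end{lemma}

\begin{proof}
Let $e=e_v(J)$, and let $\bar e\le e$ be the mean of $\|\dot x-v\|$ on $J$. In \eqref{blend}, take $|J_i|$ proportional to $\Delta_i$ and $\chi_i$ affine. Since $\eta^3\le|J|^2$,
\[
\frac{\Delta_i}{|J|}\le\Delta_i\dot\chi_i=\frac1{|J|}\sum_j\Delta_j\le\bar e+2M(a+|J|).
\]
Lemmas~\ref{lem:blend} and~\ref{lem:compare} give $e\le(1+8/\Lambda)\bar e+B$, with $B\lesssim a+|J|$. Hence the variance of $\|\dot x-v\|$ on $J$ satisfies $e^2-\bar e^2\le2e(8e/\Lambda+B)$. If $|J'|\ge|J|/\Lambda$, it follows that
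\[
e_v(J')\le\bar e+\sqrt{\Lambda(e^2-\bar e^2)}\le e+\sqrt{16e^2+2\Lambda Be}\le5e+\Lambda B .
\]
A general $J'$ is reached from $J$ in at most $\eps^{-2}+2$ such steps, through nested intervals that are all $(v,a)$-guided. Since $5^{\eps^{-2}+2}\le\Lambda$, the lemma follows.
\end{proof}

\subsection{Counting the irregular intervals}

\begin{definition}
An interval $J$ is \textbf{$(v,a)$-regular} if it is $(v,a)$-guided and $\|x(t)-x(s)-(t-s)v\|\le a|J|$ for all $s,t\in J$. It is \textbf{tame} if it is $(v,\eta/|J|)$-regular for some $v$.
\end{definition}

Subintervals of tame intervals are tame. By \eqref{speed}, every interval is $(0,S)$-regular. So every interval of length at most $\eta/S$ is tame.

\begin{proposition}\label{prop:count}
For $r\ge\eta/S$, a family of pairwise disjoint non-tame intervals of length $r$ has at most $r\eta^{-1-c\eps}$ members.
\end{proposition}

\begin{proof}
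Fix a fine chart $\psi$, with its $g$ and $Q$ and with $\delta=k^{-3}$. Let $E$ be the set of left endpoints $t$ in the family for which $\theta(t)$ lies in the image of $\psi$. For each of them, choose $u(t)$ with $\psi(u(t))=\theta(t)$. There are at most $\eta^{-c\eps}$ fine charts, so it suffices to bound $\#E$. Distinct points of $E$ are at least $r$ apart.

We attach two numbers to each nonempty $Y\subset E$. Let $\beta(Y)$ be the infimum of those $a$ for which there is a single $v\in\Hs$ such that, for all $s,t\in Y$,
\[
[t,t+r]\text{ is $(v,a)$-regular}\qquad\text{and}\qquad\|x(t)-x(s)-(t-s)v\|\le a|t-s| .
\]
Then $\beta$ is monotone under inclusion, and $\eta/r\le\beta\le S$. Put $\alpha(Y)=0$ if $Y$ is a singleton. Otherwise let $I=[s,t]$ be the convex hull of $Y$, let $\ell=t-s$, and put
\[
\alpha(Y)=Q(u(t)-u(s))/\ell+\Lambda\ell .
\]
By \eqref{secant} and \eqref{speed}, $\alpha\le2\Lambda$. Set $\Psi=k^2\alpha+\beta$.

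Let $\#Y\ge2$. Partition $I$ into $k$ disjoint pieces of length $\ell/k$, half-open except for the last. Let $Y_j$ be their nonempty intersections with $Y$. We claim that
\begin{equation}\label{rec}
\sum_j\Psi(Y_j)\le\Lambda^c\,\Psi(Y).
\end{equation}
Write $\alpha=\alpha(Y)$ and $\beta=\beta(Y)$, and from now on let $v=(x(t)-x(s))/\ell$.

\emph{Flatness on $I$.} Let $\bar u$ be the affine curve on $I$ from $u(s)$ to $u(t)$, and let $y=g(\bar u)$. By \eqref{second}, $\|\ddot y\|\le Q(u(t)-u(s))/\ell^2$. The mean of $\dot y$ is $v$, so $\|\dot y-v\|\le\alpha-\Lambda\ell$. Lemma~\ref{lem:compare} gives
\begin{equation}\label{flat}
e_v(I)\le2\alpha .
\end{equation}
Thus, on $I$, the curve $x$ is within $2\alpha\ell$ of its chord and within $3\alpha\ell$ of $y$.

\emph{Estimate of $\alpha(Y_j)$.} Suppose $Y_j$ has extreme points $s'<t'$. Put $\ell'=t'-s'\in[r,\ell/k]$, and
\[
\xi=u(t')-u(s'),\qquad\bar\xi=\bar u(t')-\bar u(s'),\qquad L=g'(u(s')).
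\]
We have $Q(\bar\xi)\le\alpha\ell'^2/\ell$. By \eqref{secant}, $Q(u(s')-\bar u(s'))\le6\delta\alpha\ell+2\zeta\le\alpha\ell$. So \eqref{second} gives
\[
\|L\bar\xi-\ell'v\|\le\|(L-g'(\bar u(s')))\bar\xi\|+\ell'\|\dot y(s')-v\|\le2\alpha\ell'.
\]
The definition of $\beta$, applied to the pairs $(s,t)$ and $(s',t')$, gives $\|x(t')-x(s')-\ell'v\|\le2\beta\ell'$. Hence $\|L\xi-\ell'v\|\le Q(\xi)+2\beta\ell'$ by \eqref{secant}. Since $|\xi-\bar\xi|_\infty\le2$, \eqref{chart} yields
\[
Q(\xi-\bar\xi)\le2|\xi-\bar\xi|_\sigma\le2\delta\big(Q(\xi)+2(\alpha+\beta)\ell'\big)+4\zeta .
\]
Insert this into $Q(\xi)\le2Q(\bar\xi)+2Q(\xi-\bar\xi)$, and absorb $4\delta Q(\xi)$. The result is
\[
Q(\xi)/\ell'\le4\alpha/k+16\delta(\alpha+\beta)+16\zeta/\ell' .
\]
Finally $16\zeta/\ell'\le\Lambda\ell'\le\alpha/k$ and $16\delta\le1/k$. Therefore
\begin{equation}\label{alpha}
\alpha(Y_j)\le7\alpha/k+16\beta/k^3 .
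\end{equation}
This also holds for singletons.

\emph{Estimate of $\beta(Y_j)$.} Apply Lemma~\ref{lem:guides} to the chord of $x$ on $I$, with $\omega=2\alpha\ell\ge\eta^3$, to get a set $Z$. Put $w=\ell/k+r$ and $p_j=\min Y_j$. Call $j$ \emph{exceptional} if $\dist(p_j,Z)<2w$. The points $p_j$ are $r$-separated and lie in distinct pieces of length $\ell/k$, while $w\le2\max(r,\ell/k)$. So there are at most $10\,\#Z\lesssim1$ exceptional indices. For these we use $\beta(Y_j)\le\beta$.

For any other $j$, the interval $J=[p_j,p_j+w]$ lies in $I$ and has distance at least $w$ from $Z$. It is therefore $(v,2\Lambda k\alpha)$-guided. Also $e_v(J)\le2\sqrt k\,\alpha$ by \eqref{flat}, and $|J|\le\ell\le\alpha$. Lemma~\ref{lem:noconc} gives $e_v(J')\lesssim k\alpha$ for every $J'\subset J$ of length at least $r$. This covers each $[\tau,\tau+r]$ with $\tau\in Y_j$, and each interval between two points of $Y_j$. Hence $\beta(Y_j)\lesssim k\alpha$.

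Summing over the at most $k$ indices gives $\sum_j\beta(Y_j)\lesssim\beta+k^2\alpha$. Together with \eqref{alpha}, this proves \eqref{rec}.

\emph{Iteration.} Start from $E$ and subdivide $n=\lceil1/\eps\rceil+1$ times, leaving singletons unchanged. As $k^{-n}\le\eta/k<r$, only singletons remain. Each has $\Psi\ge\eta/r$, so
\[
\#E\cdot\eta/r\le\Lambda^{cn}\,\Psi(E)\le\Lambda^{cn}(2k^2\Lambda+S).
\]
Since $\Lambda^n\le\eta^{-2\eps}$, the right side is at most $\eta^{-c\eps}$ after enlarging $c$.
\end{proof}

\subsection{Construction of the spline}

\emph{The partition.} Let $r_*(t)$ be the supremum of those $r\le1$ for which $[t-r,t+r]\cap[0,1]$ is tame. Then $r_*\ge\eta/(2S)$. Also $r_*$ is $1$-Lipschitz, because tameness passes to subintervals.

Let $\eta/(2S)\le r\le1/2$. Each $t$ with $r_*(t)<r$ lies in a non-tame interval of length $2r$. Take a maximal disjoint family of such intervals. Their concentric triples cover $\{r_*<r\}$, so this set has measure at most $12r^2\eta^{-1-c\eps}$ by Proposition~\ref{prop:count}. After enlarging $c$ to absorb a logarithm,
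\[
\int_0^1r_*^{-2}\,dt=\int_0^\infty2r^{-3}\,|\{r_*<r\}|\,dr\le\eta^{-1-c\eps}.
\]

Starting from $[0,1]$, repeatedly split any interval $J$ with $8|J|>\min_Jr_*$ at a grid point $t_i$ nearest to its midpoint. Such an interval has at least two cells, because $\eta/h$ is large. So each part has length at least $|J|/3$. The process ends with a partition $\mathcal J$ whose nodes are grid points. On each $J\in\mathcal J$,
\[
8|J|\le r_*\le27|J| ,
\]
where the upper bound comes from the parent of $J$ and the Lipschitz property. Consequently
\begin{equation}\label{sum}
|J|\ge\frac{\eta}{54S},\qquad\sum_{J\in\mathcal J}\frac1{|J|}\le27^2\int_0^1r_*^{-2}\,dt\lesssim\eta^{-1-c\eps}.
\end{equation}
Moreover, at each node the union of the one or two adjacent intervals is tame.

\emph{A smooth path.} Choose a chain on every $J\in\mathcal J$. At each interior time of a chain, choose a junction of the two charts that meet there, with a guide given by the tameness of $J$. At each node, choose one junction of the last chart on its left and the first chart on its right. Give it a guide on the union of the adjacent intervals, using the tameness of that union. At $0$ and $1$, pair the only chart with itself.

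Let $v_J$ be the mean of $\dot x$ on $J$. Any vector that witnesses the tameness of an interval containing $J$ is within $\eta/|J|$ of $v_J$. So all guides used on $J$ restrict to $(v_J,2\eta/|J|)$-guides on $J$, and
\begin{equation}\label{chord}
\|x(t)-x(s)-(t-s)v_J\|\le2\eta\qquad(s,t\in J).
\end{equation}
In particular $\Delta_i\le7\eta$ in Lemma~\ref{lem:blend}.

Define $\gamma$ on each $J$ by \eqref{blend}. Take the $J_i$ of equal length, and the $\chi_i$ to be rescalings of one smooth step that is constant near its ends. Near each end of a $J_i$, including the nodes, $\gamma$ is the image of a single guide. Hence $\gamma\in C^4([0,1];\Theta)$, and $\gamma=\theta$ at the nodes. The chain rule and Lemma~\ref{lem:blend} give, on $J$,
\[
|\gamma^{(j)}|\lesssim|J|^{-j}\quad(1\le j\le4),\qquad\big\|\ddt\T(\gamma)-v_J\big\|\lesssim\eta/|J| .
\]

\emph{Interpolation.} Let $\tilde\theta=\Pi_h\gamma$ and $y=\T\circ\tilde\theta$. By \eqref{hermite}, \eqref{sum} and $h^3=\eta^4$, on $J$ we have
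\[
|\tilde\theta-\gamma|\lesssim h(\eta/|J|)^4\lesssim h,\qquad\big|\ddt(\tilde\theta-\gamma)\big|\lesssim(\eta/|J|)^4\lesssim\eta/|J| .
\]
As $\eps$ is small, $\tilde\theta$ stays in $[-R-1,R+1]^D$. Since $h\le\eta$,
\[
\|\dot y-v_J\|\le\big\|\ddt\T(\gamma)-v_J\big\|+C\big|\ddt(\tilde\theta-\gamma)\big|+C|\tilde\theta-\gamma||\dot\gamma|\lesssim\eta/|J| .
\]
The nodes are grid points, so $\tilde\theta=\theta$ at the ends of $J$. With \eqref{chord}, this gives $\|y-x\|\lesssim\eta$ on $J$. Now \eqref{frame}, \eqref{flip} and \eqref{sum} yield
\[
\A[\tilde\theta]-\A[\theta]\le\sum_{J\in\mathcal J}\int_J\|\dot y-v_J\|^2+\Lambda\sup\|y-x\|+\zeta
\lesssim\eta^2\sum_{J\in\mathcal J}\frac1{|J|}+\eta\lesssim\eta^{1-c\eps}.
\]
This proves Theorem~\ref{thm:main}. \qed

\section{Proof of Theorem \ref{thm:reg}}\label{app:reg}

Write $x=\T\circ\theta$. All paths below stay in a bounded set determined by $\|\theta\|_{C^1}$.

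\textbf{Parts (i) and (ii).} Since $l\ge2$, the function $\dot x=\T'(\theta)\dot\theta$ is Lipschitz. Let $e$ range over a bounded subset of $C^1$, with $e(0)=e(1)=0$, and put $z=\T(\theta+e)-x$. Then $\|z\|\le C|e|$ and $\|\dot z\|\le C(|e|+|\dot e|)$. Integration by parts gives
\[
\A[\theta+e]-\A[\theta]=\int_0^1\big(-2\langle\ddot x,z\rangle+\|\dot z\|^2+f(\theta+e)-f(\theta)\big)dt .
\]
This is $O(\sup|e|+\|e\|_{C^1}^2)$. Take $e=\Pi_h\theta-\theta$. Then \eqref{hermite} and $2\kappa-2\ge\kappa$ prove (i).

For (ii), we have $z=\T'(\theta)e+O(|e|^2)$ and $f(\theta+e)-f(\theta)=f'(\theta)e+O(|e|^2)$. So the difference of the actions is a linear functional of $e$ plus $O(\|e\|_{C^1}^2)$. The linear functional vanishes by stationarity, and \eqref{hermite} gives the result.

\textbf{Part (iii).} We use a Schoenberg-type averaging operator \cite{dB} and a commutator estimate like that of \cite{CET}. The energy gained by averaging absorbs the first-order errors.

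For a Lipschitz curve $w$ in a Hilbert space, let $\bar w_i$ be its mean on $[t_i,t_{i+1}]$. Put $p_0=w(0)$, $p_{K+1}=w(1)$, and $p_i=(\bar w_{i-1}+\bar w_i)/2$ otherwise. On that cell, let $Bw$ be the quadratic with B\'ezier points $p_i,\bar w_i,p_{i+1}$. If $\varphi_0,\dots,\varphi_{K+1}$ are the hat functions of the grid on $[0,1]$, integration by parts gives
\[
\ddt Bw=\sum_iv_i(w)\varphi_i,\qquad v_i(w)=\int\varphi_i\dot w\Big/\int\varphi_i .
\]
So $\tilde\theta=B\theta$ lies in $\Sh$ and has the endpoints of $\theta$. The value $Bw(t)$ is an average of $w$ over times within $2h$ of $t$, so $|\tilde\theta-\theta|\le Ch$. The derivative of $Bw$ at $t$ is at most $4/h$ times the supremum of $\|w\|$ over those times.

Let $z=\T(B\theta)-Bx$, which vanishes at $0$ and $1$. It is unchanged if an affine map is subtracted from $\T$. Subtracting the first-order Taylor polynomial at $\theta(t)$ shows that $\|z(t)\|\le Ch^2$ and $\|\dot z(t)\|\le Ch$.

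Put $y=Bx$, $v_i=v_i(x)$, $G_i=\int\varphi_i\|\dot x-v_i\|^2$ and $G=\sum_iG_i$. Then
\[
\int\|\dot y\|^2\le\int\|\dot x\|^2-G,\qquad h^2\int\|\ddot y\|^2\le8G,\qquad\int\|x-y\|^2\le4h^2G .
\]
The first bound follows from $\|\dot y\|^2\le\sum_i\varphi_i\|v_i\|^2$. For the second, integrate $\|v_{i+1}-v_i\|^2\le2\|\dot x-v_i\|^2+2\|\dot x-v_{i+1}\|^2$ over $[t_i,t_{i+1}]$ against $\min(\varphi_i,\varphi_{i+1})$, whose integral is $h/4$, and sum. For the third, write $(x-y)(t)=\sum_i\int_0^t\varphi_i(\dot x-v_i)$. The $i$th term vanishes outside the support of $\varphi_i$ and has norm at most $\sqrt{hG_i}$.

It follows that
\begin{align*}
\int\big\|\ddt\T(\tilde\theta)\big\|^2&=\int\big(\|\dot y\|^2-2\langle\ddot y,z\rangle+\|\dot z\|^2\big)\le\int\|\dot x\|^2-G+Ch\sqrt G+Ch^2,\\
\int|f_1(\tilde\theta)-f_1(\theta)|&\le C\int\|y+z-x\|\le Ch\sqrt G+Ch^2 .
\end{align*}
The mean of $\tilde\theta-\theta$ on the $i$th cell is $h(v_{i+1}(\theta)-v_i(\theta))/6$. These means telescope, so $\int_0^t(\tilde\theta-\theta)=O(h^2)$ for every $t$. Since $f_2'(\theta(t))$ is Lipschitz in $t$, Taylor's formula and integration by parts give $\int(f_2(\tilde\theta)-f_2(\theta))=O(h^2)$. Altogether,
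\[
\A[\tilde\theta]-\A[\theta]\le-G+Ch\sqrt G+Ch^2\le C'h^2 .
\]
This proves (iii). \qed

\section{Proof of Proposition \ref{prop:node}}\label{app:node}

All bounds below are uniform for $\theta$ in a bounded set. By induction over the layers, $v_\theta$ grows at most linearly in $x$, its $x$-derivatives of positive order are bounded, and all its derivatives in $(x,\theta)$ have polynomial growth in $x$.

By Gronwall's inequality, the flow grows at most linearly in $z$. Each derivative of the flow in $(z,\theta)$ solves a linear ODE with the bounded coefficient $\partial_xv_\theta$. Its forcing is a polynomial in derivatives of $v_\theta$ and in lower derivatives of the flow. By induction, all derivatives of $T_\theta(z)$ have polynomial growth in $z$. The same equations show that $J_\theta=\partial_zT_\theta$, $J_\theta^{-1}$ and $\partial_z^2T_\theta$ are bounded, and that $\det J_\theta>0$. By Taylor's formula and dominated convergence, $\T$ is $C^\infty$. Also $T_\theta$ is bounded in each Gaussian Sobolev space $H^n(\lambda)$.

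We have $|V(T_a)-V(T_b)|\le C(1+|z|)^N|T_a-T_b|$ for some $N$. By Cauchy--Schwarz, the $V$ term satisfies \eqref{holder} with $p=1$. The same argument on $\lambda\otimes\lambda$ handles $W$. Let $f_1$ be the sum of these two terms. By the change of variables formula, the remaining terms are
\[
f_2(\theta)=c_1\,\mathbb E_\lambda\big[\log\lambda-\log\det J_\theta\big]+c_2\,\mathbb E_\lambda\big|J_\theta^{-\top}(z+\nabla_z\log\det J_\theta)\big|^2 .
\]
This is $C^\infty$ in $\theta$ by dominated convergence. The integrands are Lipschitz in $(J_\theta,\partial_z^2T_\theta)$, with constant $C(1+|z|^2)$, on a compact set containing the values of these variables. Hence $|f_2(a)-f_2(b)|\le C\|T_a-T_b\|_{H^2(\lambda)}$.

In terms of Hermite coefficients, $\|w\|_{H^n(\lambda)}^2$ is comparable to $\sum_\alpha(1+|\alpha|)^n|\hat w_\alpha|^2$. For $n>2$, H\"older's inequality therefore gives
\[
\|w\|_{H^2(\lambda)}\le C_n\|w\|^{1-2/n}\|w\|_{H^n(\lambda)}^{2/n}.
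\]
Taking $w=T_a-T_b$ and $n$ large proves \eqref{holder} for every $p<1$. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

\textbf{Part (a).} Assumption (A2) clearly holds. For an admissible path, put $z(t)=\Phi(\theta(t))-(2t-1)e_1$. Then $z(0)=z(1)=0$, and $\A[\theta]=4+E$ with $E=\int|\dot z|^2$.

Let $s>0$ be small. For $t\le\frac12-s$, take $p=0$, $q=\sqrt{1-2t}$ and $b=0$. For $t\ge\frac12+s$, take $p=\sqrt{2t-1}$, $q=0$ and $b=(1,1,1,1)$. In between, use three stages of equal duration. First bring $q$ linearly to $0$. Then move $b$ along the curve $(y,y^2,y^3,y^4)$, $0\le y\le1$. Finally raise $p$ linearly. This path lies in $[0,1]^6$ and has action $4+O(s)$. So $m=4$, and there is a bounded minimizing sequence.

Now take an admissible spline. We may assume that $E$ is small. We have $|z|\le\sqrt E$, so $p^2-q^2$ vanishes at some time $t_*$ with $|2t_*-1|\le\sqrt E$. Put $\tau=16\max(E,h)$, so that $t_*\pm\tau\in[0,1]$. At time $t_*+\tau$,
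\[
p^2\ge p^2-q^2\ge2\tau-\sqrt{E\tau}\ge\tau,\qquad\text{hence}\qquad|b_1-1|\le\sqrt{E/\tau}\le\tfrac14 .
\]
In the same way, $|b_1|\le\frac14$ at time $t_*-\tau$. So $b_1$ crosses $[\frac14,\frac34]$ within $n\le3\tau/h$ cells.

On each of these cells, $b$ is a cubic curve in $\R^4$. So $a\cdot b$ is constant there for some unit vector $a$. Put $P(y)=\sum_{j=1}^4a_jy^j$. Then $P(b_1)=a\cdot b-\sum_{j=2}^4a_jz_{j+2}$, so the oscillation of $P(b_1)$ on the cell is at most the integral of $|\dot z|$ over the cell.

Let $w$ be the length of the part of $[0,1]$ that $b_1$ covers on the cell. By rescaling and equivalence of norms on quartics modulo constants, that oscillation is at least $cw^4$. The cell therefore contributes at least $c^2w^8/h$ to $E$. The lengths $w$ add up to at least $\frac12$, so convexity gives
\[
E\ge c'n^{-7}/h\ge c''h^6/\tau^7 .
\]
Thus $\max(E,h)^8$ is at least a constant times $h^6$. For small $h$, this forces $E$ to be at least a constant times $h^{3/4}$.

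\textbf{Part (b).} There is $c_0>0$ such that all real polynomials $p,q$ of degree at most $3$ satisfy
\[
\int_0^1(p'-1)^2+\int_0^1|q-\sin2\pi p|\ge c_0 .
\]
Indeed, we may assume $p(0)\in[0,1]$. The left side is then continuous and coercive in the coefficients. It never vanishes, because a translate of $\sin2\pi s$ is not a polynomial.

Let $\phi(t)=h^l\sin(2\pi t/h)$, $\theta(t)=(t,\phi(t))$ and $L=(2\pi^2+1)/c_0$. Let $F(\rho)=L|a_2-\phi(a_1)|$, where $a$ is the mean of $\rho$. The stated norms are bounded, and $\A[\theta]=1+2\pi^2h^{2l-2}\le1+2\pi^2h^l$. On a cell, write $\tilde\theta(t_i+hs)=(hp(s),h^lq(s))$. When $Lh^l\le1$, summing over the cells gives
\[
\A[\tilde\theta]\ge1+\int_0^1\Big(\big(\ddt\tilde\theta_1-1\big)^2+L|\tilde\theta_2-\phi(\tilde\theta_1)|\Big)dt\ge1+c_0Lh^l\ge\A[\theta]+h^l .
\]

\textbf{Part (c).} Let $D=d=1$, $\Phi=\mathrm{id}$ and $z=\Pi_h\theta-\theta$. For $F=0$ and $\theta(t)=t^4$, we have $z=-(t-t_i)^2(t-t_{i+1})^2$ on each cell, with mean $-h^4/30$. The action error is
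\[
-24\int_0^1t^2z+\int_0^1\dot z^2=\tfrac4{15}h^4+o(h^4).
\]
For $F(\rho)=\int x^2\rho$ we have $f(\theta)=1+\theta^2$, and $\theta(t)=\exp t$ is stationary. The action error is $\int(\dot z^2+z^2)$. This is at least $ch^6$, because $\ddt\Pi_h\theta$ is quadratic on each cell while $\theta^{(4)}\ge1$. \qed

\end{document}
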